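# Which Feedback Permits Adaptation to Smoothness? A Classification of Finite Games with Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sequential decisions with stochastic covariates when the Hölder exponent $\beta\le1$ and the margin exponent $\alpha$ are unknown. Gur, Momeni and Wager showed that adaptation can be impossible under bandit feedback, although it is possible under full feedback. We treat every feedback structure with finitely many actions and outcomes. For each, we determine the minimax regret exponent and the exact set of exponents that one policy can attain simultaneously across smoothness and margin classes. No self-similarity is assumed. The non-trivial learnable games fall into three classes. In the first, adaptation is always free. The second contains bandits and has the same minimax rate as the first, but unknown smoothness can cost a power of the horizon. The third has the poorest feedback, yet either parameter alone can be unknown at no cost. Thus the price of adaptation is not monotone in the amount of feedback. For covariates with full support and the usual range $\alpha\beta\le1$, all these prices vanish in dimension two and higher.

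## 1 Introduction

In a contextual multi-armed bandit (MAB) problem, a decision maker sees a covariate, selects an action, and observes the payoff of that action. In non-parametric models, the attainable regret depends on the smoothness $\beta$ of the payoffs and on a margin exponent $\alpha$, which limits how often actions are nearly tied. Neither is usually known.

Gur, Momeni and Wager (2022), henceforth GMW, showed that the optimal rates for two values of $\beta$ can be incompatible. They also showed that the conflict disappears if payoffs are self-similar, or if the payoffs of all actions are observed. They attributed the obstruction to partial feedback.

Bandit and full feedback are only two of many possibilities. Consider a retailer who chooses an order quantity after seeing a covariate. She might record sales only. She might also record whether any customer was turned away. Or she might learn nothing about demand unless she pays for a survey.

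Our results show that the first two systems have the same minimax exponent. Nevertheless, unknown smoothness can cost a power of the horizon under the first, while the single extra bit in the second removes that cost. The third system has a worse minimax rate, but if the margin is known, unknown smoothness is again free. This paper gives the general classification behind this example.

### 1.1 Main Contributions

We model feedback by an arbitrary finite partial-monitoring game. With $d$ the covariate dimension, define
$$
\zeta=1-\frac{\beta(1+\alpha)}{2\beta+d},\qquad \xi=1-\frac{\beta(1+\alpha)}{(3+\alpha)\beta+d}.
$$

*(1) Classification.* Theorem 3.1 gives necessary and sufficient conditions for a collection of regret exponents, indexed by $(\beta,\alpha)$, to be attained by one policy. The conditions depend on the game only through its class. In the following summary, "free" means that the minimax exponents can be attained together.

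| Class | Examples | Minimax exponent | Only $\alpha$ unknown | Only $\beta$ unknown | Both unknown |
|---|---|---|---|---|---|
| Self-certifying | full feedback; lost-sales indicator | $\zeta$ | free | free | free |
| Bandit-like | bandits; posted prices; sales only | $\zeta$ | free | can cost | can cost |
| Hard | paid observations | $\xi$ | free | free | can cost |

*(2) Policies.* GMW estimate one global smoothness exponent, for which they use self-similarity. We examine the payoffs only near a few randomly drawn covariates. Roughness that these points miss occupies little probability mass, and the regret it causes matches our lower bounds.

*(3) The role of dimension.* Under GMW's covariate assumption, with $\beta\le1$, every game admits an adaptive policy when $d\ge2$. When $d=1$, only the first of the three classes does. The two-armed case of our theorem answers, for $\beta\le 1$, GMW's questions of whether all pairs of smoothness exponents conflict and whether their lower bound is tight. Both answers are negative.

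### 1.2 Related Literature

**Non-parametric Contextual MAB.** Minimax rates for known smoothness are due to Rigollet and Zeevi (2010), Perchet and Rigollet (2013), and Hu et al. (2022), building on Audibert and Tsybakov (2007). Adaptive policies have relied on self-similarity (Qian and Yang 2016, GMW, Cai et al. 2024, Ma and Cai 2025). Jiang and Ma (2025) find the price of an unknown margin under batch constraints, with known smoothness.

**Costs of Adaptation.** Locatelli and Carpentier (2018) and Hadiji (2019) study the cost of unknown smoothness in continuum-armed bandits. Marinov and Zimmert (2021) give a Pareto frontier for nested policy classes. The idea that testing a model can be cheaper than learning a larger one appears in Foster et al. (2019).

**Partial Monitoring.** Bartók et al. (2014) and Lattimore and Szepesvári (2019) classify finite games without covariates by minimax regret, and we use their geometric framework. Our sign-based elimination follows Bartók et al. (2012), and improvement through neighboring actions appears in Foster and Rakhlin (2012). Contextual games with a known model class are studied by Bartók and Szepesvári (2012), Kirschner et al. (2020), and Balagopalan et al. (2026). We know of no earlier classification of minimax or adaptive rates under smoothness and margin conditions.

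**Learning without Exploration.** Our first class is an analogue of the self-identifiable problems of Slivkins et al. (2025). The value of a lost-sales indicator without covariates was identified by Besbes and Muharremoglu (2013).

## 2 Problem Formulation

**Reward and Feedback Structure.** A *game* has actions $\mathcal K=\{1,\dots,K\}$ and outcomes $\{1,\dots,M\}$. Each action $a$ has a known payoff vector $r_a\in[0,1]^M$ and a known feedback map $\Phi_a$ on the outcomes. Let $\mathcal S$ be the simplex of outcome distributions.

The pairs $(X_t,O_t)$ are i.i.d., with $X_t\sim P_X$ on $[0,1)^d$ and $O_t\mid X_t\sim p(X_t)\in\mathcal S$. The instance $\mathsf P=(P_X,p)$ is unknown. In period $t$ the decision maker sees $X_t$, selects $\pi_t$, earns $r_{\pi_t}(O_t)$, and observes only $\Phi_{\pi_t}(O_t)$.

**Admissible Policies and Performance.** A policy may use the horizon $T$, the current covariate, past observations, and independent randomization. Define the gap $g_a(q)=\max_b\langle r_b-r_a,q\rangle$, and write
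$$
g_a(x)=g_a(p(x)),\qquad f_{ab}(x)=\langle r_b-r_a,p(x)\rangle .
$$
The regret is $\mathcal R^\pi(\mathsf P;T)=\mathbb E\sum_{t\le T}g_{\pi_t}(X_t)$.

### 2.1 Model Assumptions

A *bin of depth $j$* is a half-open dyadic cube of side $2^{-j}$.

**Assumption 1 (Smoothness).** For some $\beta\in(0,1]$ and all $x,x'$, one has $\|p(x)-p(x')\|_1\le L\|x-x'\|_\infty^\beta$.

**Assumption 2 (Covariate distribution).** Every bin of depth $j$ has $P_X$-mass either zero or at least $\rho2^{-jd}$.

**Assumption 3 (Margin condition).** For all $a$ and $\delta>0$, one has $P_X\{0<g_a(X)\le\delta\}\le C_0\delta^\alpha$.

GMW require a density bounded above and below on the whole cube, and consider $\alpha\beta\le1$. We call this the *full-support model*. Assumption 2 also permits holes in the support, and we consider the larger range $\alpha\beta\le d$.

Put $u=d/\beta$. We index classes by $i=(u,\alpha)$, with $u\ge d$ and $0\le\alpha\le u$, and write $i'=(u',\alpha')$ for a second index. Let $\mathcal P_i$ be the class satisfying Assumptions 1–3. In this notation,
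$$
\zeta(i)=\frac{1+u-\alpha}{2+u},\qquad \xi(i)=\frac{2+u}{3+\alpha+u}.
$$

Fix a compact set $\mathcal I$ of indices, possibly finite. For the lower bounds we take $\rho\le4^{-d}$ and take $L,C_0\ge1$ large enough, depending on the game, $d$ and $\mathcal I$. Our policies do not use $L$, $C_0$ or $\rho$.

### 2.2 Feedback Classes

The *cell* of $a$ is $D_a=\{q\in\mathcal S:g_a(q)=0\}$. Among actions with full-dimensional cells, choose one for each distinct payoff vector, and call the resulting set $\mathcal A$. These cells cover $\mathcal S$ and have disjoint interiors. If $|\mathcal A|=1$, zero regret is attainable, so we assume $|\mathcal A|\ge2$.

Two actions $a,b\in\mathcal A$ are *neighbors*, written $a\sim b$, if $F_{ab}=D_a\cap D_b$ has dimension $M-2$. We call such a pair an *edge*. Let $V_z\subseteq\mathbb R^M$ be the space of functions of the feedback $\Phi_z$. For $F\subseteq\mathcal S$, define
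$$
\mathcal K(F)=\{z\in\mathcal K:F\subseteq D_z\},\qquad V(F)=\sum_{z\in\mathcal K(F)}V_z .
$$
Thus $V(F)$ consists of the quantities that can be estimated using actions that are optimal throughout $F$. Note that $V(D_a)\subseteq V(F_{ab})\subseteq V(\emptyset)$.

**Definition 2.1 (Feedback classes).** A game belongs to the first of the following classes whose condition holds for all ordered pairs $a\sim b$:

1. *self-certifying*, if $r_b-r_a\in V(D_a)$;
2. *bandit-like*, if $r_b-r_a\in V(F_{ab})$;
3. *hard*, if $r_b-r_a\in V(\emptyset)$.

Otherwise it is *hopeless*.

The second and third conditions are the standard local and global observability conditions.

**Example 1 (Bandits and inventory).** A $K$-armed bandit has outcomes $o\in\{0,1\}^K$ and $r_a(o)=\Phi_a(o)=o_a$, so it is bandit-like. Only the marginals of $p$ matter, so Assumption 1 amounts to smoothness of the mean payoffs.

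For a retailer with demand $o$ and unit cost $\omega\in(0,1)$, the payoff is a rescaling of $\min(a,o)-\omega a$. Neighbors are consecutive quantities, and $r_{a+1}-r_a$ is proportional to $\mathbf 1\{o>a\}-\omega$. Sales reveal this quantity after an order of $a+1$, but not after an order of $a$. The game is therefore bandit-like. A lost-sales indicator makes it self-certifying.

### 2.3 Achievable Rates

**Definition 2.2 (Achievable rates).** A continuous function $\theta:\mathcal I\to(0,1]$ is *achievable* if there are policies, one for each horizon, such that
$$
\sup_{\mathsf P\in\mathcal P_i}\mathcal R^\pi(\mathsf P;T)\le T^{\theta(i)+o(1)}\qquad\text{for every }i\in\mathcal I .
$$

## 3 The Exact Cost of Adaptation

**Theorem 3.1 (Classification).** A continuous function $\theta:\mathcal I\to(0,1]$ is achievable if and only if the condition for the class of the game holds.

1. *(Self-certifying)* $\theta\ge\zeta$.
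2. *(Bandit-like)* $\theta\ge\zeta$, and
$$
\theta(i)+\frac{1+u}{1+u-\max(\alpha,\alpha')}\,\theta(i')\ge1\quad\text{for all }i,i'\in\mathcal I\text{ with }\alpha\le u'\le u. \tag{3.1}
$$
3. *(Hard)* $\theta\ge\xi$, and
$$
\theta(i)+\frac{1+\alpha}{2+\alpha}\,\theta(i')\ge1\quad\text{for all }i,i'\in\mathcal I. \tag{3.2}
$$
4. *(Hopeless)* $\theta\equiv1$.

If $\alpha\beta\le1$ throughout $\mathcal I$, the same characterization holds in the full-support model.

Taking $\mathcal I$ to be a single point gives the minimax exponents. All proofs are in the appendix.

**Corollary 3.2 (One unknown parameter).** If $\beta$ is constant on $\mathcal I$, the minimax exponents are jointly achievable in every game. If $\alpha$ is constant on $\mathcal I$, they are jointly achievable in every game that is not bandit-like. In every bandit-like game, the latter statement fails for some two-point set $\mathcal I$.

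**Corollary 3.3 (Full support).** In the full-support model, let $\mathcal I$ consist of all $\underline\beta\le\beta\le\bar\beta$ and $0\le\alpha\le1/\beta$, where $0<\underline\beta<\bar\beta\le1$. Consider a game that is not hopeless.

1. If $d\ge2$, one policy attains the minimax regret on every $\mathcal P_i$ up to a factor $O((\log T)^{10})$.
2. If $d=1$, such a policy exists if and only if the game is self-certifying. In the other games, the minimax exponents are not jointly achievable.

**Example 2 (Bandit-like games with known margin).** Fix $\alpha$, and let $\theta_0$ be a target exponent on the smoothest class, at least the minimax one. Theorem 3.1 gives the frontier
$$
\theta(u)=\max\Big\{\zeta(u,\alpha),\ \theta_0,\ 1-\frac{(1+u)\theta_0}{1+u-\alpha}\Big\}.
$$
GMW consider $d=1$, $\alpha=20/3$, and a policy that is optimal at smoothness $0.15$. At smoothness $0.075$ the minimax exponent is $0.5$, and they prove a lower bound of about $0.618$. The exact value is $469/598\approx0.784$.

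On the other hand, for $d=\alpha=1$, the optimal rates at smoothness $1$ and at smoothness $\beta<1$ are compatible exactly when $\beta\le1/2$.

### 3.1 Key Ideas in the Lower Bounds

**Proposition 3.4 (Lower bounds).** For any policy, let $R_i=\max\{1,\sup_{\mathsf P\in\mathcal P_i}\mathcal R^\pi(\mathsf P;T)\}$. The following hold with constants $c>0$ independent of $T$ and the policy.

1. In every game $R_i\ge cT^{\zeta(i)}$. In hard games $R_i\ge cT^{\xi(i)}$. In hopeless games $R_i\ge cT$.
2. In hard games, $R_i\ge cT\,R_{i'}^{-(1+\alpha)/(2+\alpha)}$.
3. In bandit-like games, if $\alpha\le u'\le u$ and $\bar\alpha=\max(\alpha,\alpha')$, then $R_i\ge cT\,R_{i'}^{-(1+u)/(1+u-\bar\alpha)}$.

Part 3 uses GMW's construction of a narrow bump inside a wide plateau. The plateau has gap $\Delta$ and volume $\Delta^{\bar\alpha}$. Inspecting one location takes $\Delta^{-2}$ observations, each costing about $\Delta$. A regret budget $R$ therefore covers only $R\Delta$ of the $\Delta^{\bar\alpha-u}$ possible locations. We sharpen their bound by charging each observation this actual cost.

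In a hard game, observations are costly even where the best actions are exactly tied. An instance that is tied everywhere belongs to every class. It limits exploration by the smallest regret promised on any class, which gives Part 2.

## 4 Adaptive Policies

Set $\lambda=\lceil\log_2T\rceil$, $\Delta_\ell=2^{-\ell}$ and $m_\ell=\lambda^2\Delta_\ell^{-2}$. We call $\ell$ a *level*.

**Epochs.** Each policy runs in epochs $n=1,2,4,\dots$, and epoch $n$ consists of *blocks* of $n$ periods. It produces a *rule* $\varphi:[0,1)^d\to\mathcal A$. In periods without a measurement, the policy follows the rule from the previous epoch. The initial rule is constant.

**Sampling.** If $w\in V(F)$, write $w=\sum_{z\in\mathcal K(F)}w_z\circ\Phi_z$. A *measurement* plays a uniformly random $z\in\mathcal K(F)$ and returns $|\mathcal K(F)|\,w_z(\Phi_z(O_t))$. It is bounded and has conditional mean $\langle w,p(X_t)\rangle$. Several vectors in $V(F)$ can be measured together.

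To *read* a bin at level $\ell$ is to measure at the first $m_\ell$ arrivals in that bin during a block. If that many arrive, their average is the bin's *reading*. Otherwise it has no reading.

**Estimation.** We use a version of the method of Lepski et al. (1997). Its inputs are $n$ consecutive measurements of a vector function $f$ with coordinates in $[-1,1]$, and a starting depth $j_0$. Let $\hat f(B)$ be the average in bin $B$, clipped to $[-1,1]$, or zero if $B$ contains no sample. Put $\sigma_j=(\lambda^32^{jd}/n)^{1/2}$. Select the smallest $\hat\jmath\in[j_0,\lambda]$ such that
$$
\|\hat f(B')-\hat f(B)\|_\infty\le3\sigma_{j'}
$$
whenever $B$ has depth $\hat\jmath$ and $B'\subseteq B$ is a bin of depth $j'\le\lambda$ containing a sample. Return the histogram $\hat f$ at depth $\hat\jmath$.

### 4.1 Self-Certifying Games

Here the current rule supplies the observations needed to improve it.

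**Algorithm 1.** Each epoch has $\lambda^2$ blocks. In each block:

1. At every covariate $x$, with $a=\varphi(x)$, measure $(f_{ab}(x))_{b\sim a}$ using $\mathcal K(D_a)$. Set all other coordinates to zero.
2. Apply the estimator, starting at the last selected depth (initially zero).
3. Replace $\varphi(x)$ by the action with the largest estimate among $\varphi(x)$ and its neighbors.

**Proposition 4.1.** In a self-certifying game, Algorithm 1 has regret $O(\lambda^{10}T^{\zeta(i)})$ on every $\mathcal P_i$.

### 4.2 Hard Games

The policy doubles its training sample until a random audit finds no costly errors. Let $\theta_0=\min_{\mathcal I}\theta$, fix $a_0\in\mathcal A$, and put $f=(f_{a_0a})_{a\in\mathcal A}$. The neighbor graph is connected (Lemma A.1), so $f$ can be measured using all actions.

**Algorithm 2.** In epoch $n$, put $R=n^{\theta_0}$. For $m=1,2,4,\dots,n$:

1. Measure $f$ in the first $m$ periods of a block. Apply the estimator with $j_0=0$, and let the candidate $\varphi$ maximize $\hat f$.
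2. For each $\ell\ge1$ with $R\Delta_\ell^2\ge1$, take the first $N=\lceil R\Delta_\ell^2\rceil$ covariates of a new block as *anchors*. For each $j\in[\hat\jmath,\lambda]$, use one further block to read at level $\ell$ the depth-$j$ bins containing anchors.
3. Flag an anchor if its reading shows some action beating $\varphi$ by more than $\Delta_\ell$. Reject $\varphi$ if, for some $(\ell,j)$, more than $\lambda^2+Nm/(n\Delta_\ell)$ anchors are flagged.
4. If $\varphi$ is not rejected, or $m=n$, output it and end the epoch.

**Proposition 4.2.** In a hard game, if $\theta\ge\xi$ satisfies (3.2), Algorithm 2 has regret $O(\lambda^{10}T^{\theta(i)})$ on every $\mathcal P_i$, $i\in\mathcal I$.

### 4.3 Bandit-Like Games

The policy maintains decreasing convex sets $\mathcal U_\ell(x)\subseteq\mathcal S$, constant on bins of depth $j_\ell$. An edge $e$ is *open* if $F_e$ meets the current set. An action $a\in\mathcal A$ is *alive* if $D_a$ meets it. We orient each edge once and measure $f_e$ using $\mathcal K(F_e)$.

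Anchors now select the depth. Their number depends on two inputs from the previous epoch: an estimate $\hat\mu_\ell$ of the regret of one measurement, and a set $\mathcal J\subseteq\mathcal I$ of plausible indices. Initially $\hat\mu_\ell=1$ and $\mathcal J=\mathcal I$. Define
$$
N_\ell=\min\left\{n,\ \left\lceil\lambda^5\min_{i'\in\mathcal J}\frac{n^{\theta(i')}\Delta_\ell^2}{\min(\Delta_\ell^{1+\alpha'},\hat\mu_\ell)}\right\rceil\right\}, \tag{4.1}
$$
where division by zero and an empty minimum give $\infty$. Let $H$ be the constant in Lemma A.1, which depends only on the game.

**Algorithm 3.** Start epoch $n$ with $\mathcal U_0\equiv\mathcal S$ and $j_0=0$. For $\ell=1,\dots,\lambda$, with all readings at level $\ell$:

1. *Draw anchors.* Take the first $N_\ell$ covariates of a new block.
2. *Probe.* For each edge $e$ and $j\in[j_{\ell-1},\lambda]$, use one block to read $f_e$ in the depth-$j$ bins that contain an anchor and where $e$ is open.
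3. *Select a depth.* Let $j_\ell$ be the smallest $j\in[j_{\ell-1},\lambda]$ such that every reading at depth $j$ is within $\Delta_\ell/4$ of every reading of the same edge in its sub-bins.
4. *Survey.* For each edge $e$, use one block to read $f_e$ in all depth-$j_\ell$ bins where $e$ is open.
5. *Cut.* For each survey reading $y$ of an edge $(a,b)$ with $|y|>\Delta_\ell$, flag the bin and intersect its set with $\{q:y\langle r_b-r_a,q\rangle>0\}$. This defines $\mathcal U_\ell$. If the result is empty, keep $\mathcal U_{\ell-1}$ instead.

Output a rule that selects an action alive at level $\lambda$. In one more block, compute the fraction $\hat P_k$ of covariates in bins flagged at level $k$. Pass to the next epoch
$$
\hat\mu_\ell^{+}=\sum_{k\le\lambda:\ \Delta_k\le8KH\Delta_\ell}\Delta_k\hat P_k,\qquad
\mathcal J^{+}=\{i'\in\mathcal I:2^{-j_kd}\ge(\Delta_k/\lambda)^{u'}\text{ for all }k\le\lambda\}.
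$$

For $\kappa>0$, define
$$
\theta_\kappa(i)=\max\left\{\theta(i),\ \max_{i'\in\mathcal I:\ \alpha-\kappa\le u'\le u}\left[1-\frac{(1+u)\,\theta(i')}{1+u-\max(\alpha,\alpha')}\right]\right\}.
$$

**Proposition 4.3.** In a bandit-like game, if $\theta\ge\zeta$, Algorithm 3 has regret $O(\lambda^{10}T^{\theta_\kappa(i)})$ on $\mathcal P_i$ for every $i\in\mathcal I$ and $\kappa>0$.

## 5 Concluding Remarks

**Summary and Implications.** Minimax regret does not determine whether a feedback structure permits adaptation. What matters is the cost of observing a payoff difference of size $\Delta$. That cost is zero, of order $\Delta$, or of order one in the three classes. Unknown smoothness alone can be expensive only in the middle case.

**Avenues for Future Research.** We have not treated $\beta>1$ or optimized logarithmic factors. Our lower bounds for hard games use exact ties, which the standard margin condition permits. A condition that excludes ties may lead to a different frontier.

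## Appendix A: Proofs of Main Results

Constants $c,C>0$ may change between lines. They may depend on the game and the fixed parameters, but not on $T$, $n$, the level or the instance.

### A.1 Geometry of the Cells

**Lemma A.1.**

(a) Let $\mathcal U$ be convex and relatively open in $\mathcal S$. Suppose that it contains $q$ and meets $D_a$, where $a\in\mathcal A$. Then a path of at most $K$ edges $e$, each with $F_e\cap\mathcal U\ne\emptyset$, leads from $a$ to an action optimal at $q$. Each step strictly increases the payoff at $q$. In particular, the neighbor graph is connected.

(b) There is $H\ge1$ such that, for all $a\in\mathcal A$ and $q\in\mathcal S$,
$$
g_a(q)\le\operatorname{dist}_1(q,D_a)\le H\max_{b\sim a}\langle r_b-r_a,q\rangle_+\le Hg_a(q).
$$

(c) Let $a\sim b$ and let $q_0$ lie in the relative interior of $F_{ab}$. Then $q_0$ has positive coordinates, and the actions optimal at $q_0$ are exactly $\mathcal K(F_{ab})$. Each such action satisfies $r_z=(1-\tau_z)r_a+\tau_zr_b$ for some $\tau_z\in[0,1]$.

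*Proof.* (a) Suppose $q\notin D_a$. For each non-neighbor $b\in\mathcal A\setminus\{a\}$, the affine hull of $\{q\}\cup(D_a\cap D_b)$ has dimension at most $M-2$. Choose $q'\in\mathcal U\cap\operatorname{int}D_a$ outside these hulls.

The segment from $q'$ to $q$ leaves $D_a$ at a point of $\mathcal U\cap D_b$ for some $b\in\mathcal A\setminus\{a\}$. By the choice of $q'$, one has $b\sim a$. The function $\langle r_b-r_a,\cdot\rangle$ is negative at $q'$ and zero at the exit point, so it is positive at $q$. Repeat from $b$. Strict improvement prevents any action from recurring.

(b) By (a), $D_a=\{q\in\mathcal S:\langle r_b-r_a,q\rangle\le0\text{ for all }b\sim a\}$. Hoffman's (1952) theorem bounds the distance to a non-empty polyhedron by a constant times the largest violation of its defining inequalities. This gives the middle inequality. The first holds because $g_a$ is 1-Lipschitz, and the last by definition.

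(c) The function $\langle r_b-r_a,\cdot\rangle$ takes both signs on $\mathcal S$. Its zero set in $\mathcal S$ therefore has dimension $M-2$, with relative interior inside $\operatorname{int}\mathcal S$. Hence $q_0$ has positive coordinates.

If $z$ is optimal at $q_0$, then $\langle r_a-r_z,\cdot\rangle$ is non-negative on $F_{ab}$ and vanishes at $q_0$. So it vanishes on $F_{ab}$, whose linear span is $(r_b-r_a)^\perp$. Thus $r_z-r_a=\tau_z(r_b-r_a)$. Optimality of $a$ and $b$ on their cells gives $0\le\tau_z\le1$. ∎

### A.2 Proof of Proposition 3.4

**Step 1 (A one-dimensional family).** In the four classes, respectively, let $V$ be $\operatorname{span}\{\mathbf 1\}$, $V(D_a)$, $V(F_{ab})$ or $V(\emptyset)$. In each case there are neighbors $a\sim b$ with $r_b-r_a\notin V$. Choose $v\perp V$ with $\langle r_b-r_a,v\rangle=1$. Since $\mathbf 1\in V$, the coordinates of $v$ sum to zero.

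Take $q_0$ as in Lemma A.1(c), and put $q_s=q_0+sv$. Choose $s_0>0$ so that, for $|s|\le s_0$, the coordinates of $q_s$ are bounded away from zero and all actions outside $\mathcal K(F_{ab})$ have gap at least $s_0$. Set $\tau_z=1$ for those actions. Then
$$
g_z(q_s)\ge(1-\tau_z)s_++\tau_zs_-, \tag{A.1}
$$
with equality for $z\in\mathcal K(F_{ab})$.

Call an action *informative* as follows:

- in self-certifying games, every action;
- in bandit-like games, those with $\tau_z>0$;
- in hard games, those outside $\mathcal K(F_{ab})$;
- in hopeless games, none.

Any other action has $V_z\subseteq V$, so its feedback distribution does not depend on $s$.

A *profile* $s:[0,1)^d\to[-s_0,s_0]$ defines $p(x)=q_{s(x)}$. Assumptions 1 and 3 hold if $s$ has a bounded $\beta$-Hölder constant and $P_X\{0<|s|\le\delta\}\le C\delta^\alpha$.

**Step 2 (Constructing problem instances).** For a bin $B$ of side $h$, let $B^\circ$ be the concentric cube of side $h/2$, and put
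$$
y_B(x)=\min\{1,\ 4\operatorname{dist}_\infty(x,\mathbb R^d\setminus B)/h\}.
$$
A *bump* is $\pm\Delta y_B^\beta$. A sum of bumps on disjoint bins of volume at least $c\Delta^u$ has a bounded $\beta$-Hölder constant. If the bins have total volume at most $C\Delta^\alpha$, we obtain the margin condition as follows.

- If $\alpha\beta\le1$, take $P_X$ uniform. For $\delta\le\Delta$, the relevant mass is at most $C\Delta^\alpha(\delta/\Delta)^{1/\beta}\le C\delta^\alpha$. Larger $\delta$ are immediate.
- Otherwise, delete $B\setminus B^\circ$ for every bin that might carry a bump, and take $P_X$ uniform on what remains. Then $|s|\in\{0,\Delta\}$ almost surely. Each bin retains either none of its volume or at least a fraction $2^{-d}$, so Assumption 2 holds.

In both cases $P_X$ is common to the profiles being compared, and $P_X(B^\circ)\asymp P_X(B)\asymp\operatorname{vol}(B)$.

**Step 3 (Testing).** Under profile $s$, let $n_B(s)$ be the expected number of informative plays in $B$, and let $\mathcal R_B(s)$ be the regret incurred in $B$. Define
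$$
w_B(s)=\frac1T\sum_{t\le T}\mathbb E_s[\tau_{\pi_t}\mid X_t\in B^\circ].
$$
By (A.1), $\mathcal R_B(s)$ is at least $T\Delta P_X(B^\circ)(1-w_B(s))$ if $s=\Delta$ on $B^\circ$. It is at least $T\Delta P_X(B^\circ)w_B(s)$ if $s=-\Delta$ there.

Suppose $s,s'$ agree outside $B$ and are bounded by $\Delta$ in absolute value. By the chain rule, the Kullback–Leibler divergence between their histories is at most $C\Delta^2n_B(s)$. Since $X_t$ is independent of the past, $w_B$ is the expectation of a fixed $[0,1]$-valued function of the history. Pinsker's inequality gives $c_1>0$ such that
$$
n_B(s)\le c_1\Delta^{-2}\quad\Longrightarrow\quad|w_B(s)-w_B(s')|\le\tfrac14. \tag{A.2}
$$
In particular, if $s=0$ on $B$ and $n_B(s)\le c_1\Delta^{-2}$, then
$$
\mathcal R_B(s+\Delta y_B^\beta)+\mathcal R_B(s-\Delta y_B^\beta)\ge\tfrac12T\Delta P_X(B^\circ). \tag{A.3}
$$
Below, the constant in each choice of $\Delta$ is sufficiently small.

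**Step 4 (Part 1).** Take $\Delta=cT^{-1/(2+u)}$. Place bumps with independent uniform signs on $\asymp\Delta^{\alpha-u}$ bins of volume $\asymp\Delta^u$. Each bin has $n_B\le CT\Delta^u\le c_1\Delta^{-2}$. Condition on the other signs, apply (A.3), and sum over bins. The average regret is at least $cT\Delta^{1+\alpha}\asymp T^{\zeta(i)}$.

In a hard game, take $\Delta=cT^{-1/(3+\alpha+u)}$. Divide the cube into $\asymp\Delta^{\alpha-u}$ groups, each containing $\asymp\Delta^{-\alpha}$ bins of volume $\asymp\Delta^u$. Independently for each group, leave it empty with probability $1/2$. Otherwise place one bump in it, with uniform location and sign.

Condition on all groups but one, and let $s$ leave that group empty. If at least half its bins have $n_B(s)>c_1\Delta^{-2}$, its regret under $s$ is at least $c\Delta^{-2-\alpha}$, since each informative play costs at least $s_0$. Otherwise (A.3) bounds its average regret below by $cT\Delta^{1+u}\asymp\Delta^{-2-\alpha}$. Summing over groups gives $c\Delta^{-2-u}\asymp T^{\xi(i)}$.

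In a hopeless game, the constant profiles $\pm s_0$ are indistinguishable. By (A.1), their regrets sum to at least $s_0T$.

**Step 5 (Part 2).** Take $\Delta=cR_{i'}^{-1/(2+\alpha)}$, and divide the cube into bins of volume $\asymp\Delta^\alpha\ge\Delta^u$. The zero profile belongs to $\mathcal P_{i'}$. Hence some bin has $n_B(0)\le CR_{i'}\Delta^\alpha\le c_1\Delta^{-2}$. By (A.3), $R_i\ge cT\Delta^{1+\alpha}$.

**Step 6 (Part 3).** Take $\Delta=cR_{i'}^{-1/(1+u-\bar\alpha)}$ and $\beta'=d/u'\ge\beta$. Choose a bin $Q$ of volume $\asymp\Delta^{\bar\alpha}$, and divide $Q^\circ$ into $\asymp\Delta^{\bar\alpha-u}$ bins $B$ of volume $\asymp\Delta^u$. Let $s=-\Delta y_Q^{\beta'}$. Let $s^B$ agree with $s$ outside $B$, and set
$$
s^B=\Delta\operatorname{sgn}(2y_B-1)\,|2y_B-1|^\beta\quad\text{on }B.
$$
Since $\bar\alpha\le u'$, the profile $s$ is $\beta'$-Hölder and each $s^B$ is $\beta$-Hölder, with bounded constants.

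If $\bar\alpha\beta'\le1$, use uniform covariates. Otherwise delete $Q\setminus Q^\circ$ and every $B\setminus B^\circ$, which preserves Assumption 2 with $\rho=4^{-d}$. As in Step 2, all these profiles have margin exponent $\bar\alpha$. Thus $s\in\mathcal P_{i'}$ and $s^B\in\mathcal P_i$.

Under $s$, each informative play in $Q^\circ$ costs at least $c\Delta$. Some $B$ therefore has
$$
n_B(s)\le CR_{i'}\Delta^{u-\bar\alpha-1}\le c_1\Delta^{-2}.
$$
If $w_B(s)\le1/2$, then (A.2) gives $\mathcal R_B(s^B)\ge cT\Delta^{1+u}$, as required. Otherwise $TP_X(B^\circ)/2\le n_B(s)$, so $\Delta\le CT^{-1/(2+u)}$. In that case $T\Delta^{1+u}\le CT^{1/(2+u)}\le CT^{\zeta(i)}$, and Part 1 gives the required bound. ∎

### A.3 Preliminaries for the Upper Bounds

Fix an instance in $\mathcal P_i$, and take $T$ sufficiently large. We ignore bins of mass zero and let the last epoch run to completion. Every epoch has $n\le T$.

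Write $f(B)=\mathbb E[f(X)\mid X\in B]$ and $\mathcal L(\varphi)=\mathbb E g_{\varphi(X)}(X)$. Expectations of functions of $X$ refer to a fresh covariate. Put $\epsilon_n=(\lambda^3/n)^{1/(2+u)}$, so that $n\epsilon_n^{1+\alpha}\le\lambda^3n^{\zeta(i)}$. Assumption 3 gives
$$
\mathbb E\max_a\big[g_a(X)\mathbf 1\{g_a(X)\le\delta\}\big]\le C\delta^{1+\alpha}. \tag{A.4}
$$

**Desirable event.** We work on the event that the following hold in every block.

- **(E1)** Each average of the first $k$ measurements in a bin $B$ used by the policy is within $\lambda/(16\sqrt k)$ of $f(B)$, coordinatewise. In particular, readings at level $\ell$ have error at most $\Delta_\ell/16$.
- **(E2)** For each set $S$ considered below and each $k$, the number of the first $k$ covariates that fall in $S$ lies between $kP_X(S)/2-\lambda^2$ and $2kP_X(S)+\lambda^2$.

Given the past, measurements at successive arrivals in a bin are bounded and i.i.d. Each set in (E2) is determined before its block, and polynomially many sets and averages are used. By Hoeffding's and Bernstein's inequalities, the event fails with probability at most $T^Ce^{-c\lambda^2}$. Its complement contributes $O(1)$ regret.

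Let $j_\ell^*$ be the smallest $j$ with $L2^{-j\beta}\le\Delta_\ell/16$. Each $f_{ab}$ varies by at most $\Delta_\ell/16$ on a bin of this depth, and
$$
2^{-j_\ell^*d}\ge\big(\Delta_\ell/(32L)\big)^u. \tag{A.5}
$$
Call $\ell$ *reliable* in epoch $n$ if $\Delta_\ell\ge\epsilon_n$. Then $n\Delta_\ell^u\ge\lambda m_\ell$. By (A.5) and (E2), $j_\ell^*\le\lambda$ and every bin of depth at most $j_\ell^*$ receives at least $m_\ell$ arrivals in each block.

**Lemma A.2 (Estimation).** Let $J(n)$ be the smallest $j$ with $L2^{-j\beta}\le\sigma_j$. Suppose $j_0\le J(n)$ and the coordinates of $f$ are $(\beta,L)$-Hölder within each depth-$j_0$ bin. Then $\hat\jmath\le J(n)$ and $\|\hat f-f\|_\infty\le C\epsilon_n$. Moreover, $J$ is non-decreasing, and $2^{-J(n)d}\ge c\epsilon_n^u$ if $\epsilon_n\le1$.

*Proof.* Monotonicity is immediate, and $J=J(n)\le\lambda$ because $\sigma_\lambda\ge\lambda^{3/2}$. If $\sigma_j<2$, then (E2) gives at least $\lambda^2\sigma_j^{-2}$ samples in each depth-$j$ bin. Hence $\|\hat f(B)-f(B)\|_\infty\le\sigma_j$. If $\sigma_j\ge2$, this holds by clipping.

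The differences tested at depth $J$ are at most $\sigma_{j'}+2\sigma_J\le3\sigma_{j'}$, so $\hat\jmath\le J$. If $\sigma_J<2$, comparison with the depth-$J$ estimate gives error at most $5\sigma_J$. Otherwise this bound is trivial.

If $\epsilon_n\le1$, minimality of $J$ gives $\sigma_J\le C\epsilon_n$. This yields both the error bound and $2^{-Jd}=\lambda^3/(n\sigma_J^2)\ge c\epsilon_n^u$. If $\epsilon_n>1$, the error bound is trivial. ∎

### A.4 Proof of Proposition 4.1

By induction, the current rule is constant on bins of the last selected depth, which is at most $J(n)$. Lemma A.2 therefore applies in every block. By Lemma A.1(b), the updated rule satisfies
$$
g_{\varphi_{\rm new}(x)}(x)\le(1-1/H)\,g_{\varphi(x)}(x)+C\epsilon_n.
$$
After $\lambda^2$ updates, its gap is at most $C\epsilon_n$. The recursion preserves a bound of this order throughout the next epoch.

Every action in $\mathcal K(D_a)$ has payoff vector $r_a$, so measurements cost no more than following the rule. By (A.4), epoch $n\ge2$ has regret at most $C\lambda^2n\epsilon_{n/2}^{1+\alpha}\le C\lambda^5n^{\zeta(i)}$. Sum over epochs. ∎

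### A.5 Proof of Proposition 4.2

**Step 1 (Rejections).** By Lemma A.2 and (A.4), the candidate based on $m$ measurements has $\mathcal L(\varphi)\le C\epsilon_m^{1+\alpha}$.

A flagged anchor lies in a bin where the mean gap of $\varphi$ is at least $\Delta_\ell/2$. At a given depth, such bins have total mass at most $2\mathcal L(\varphi)/\Delta_\ell$. By (E2), at most $4N\mathcal L(\varphi)/\Delta_\ell+\lambda^2$ anchors are flagged.

Rejection therefore implies $m<4n\mathcal L(\varphi)\le C\lambda^3nm^{-(1+\alpha)/(2+u)}$. Hence the final value of $m$ is at most $C\lambda^3n^{\xi(i)}$.

**Step 2 (The output rule).** If the final $m$ equals $n$, then $\mathcal L(\varphi)\le C\epsilon_n^{1+\alpha}$. Otherwise $\varphi$ was not rejected. Put $\delta=\max\{\epsilon_n,R^{-1/(2+\alpha)}\}$. Every level with $\Delta_\ell\ge\delta$ was audited.

For such a level, consider the depth $j=\max\{J(n),j_\ell^*\}\in[\hat\jmath,\lambda]$. Its bins have mass at least $c\epsilon_n^u$, so every anchor has a reading. By (E1) and the definition of $j_\ell^*$, every anchor at which $\varphi$ has gap at least $2\Delta_\ell$ is flagged. Thus (E2) and non-rejection give
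$$
\Delta_\ell P_X\{g_{\varphi(X)}(X)\ge2\Delta_\ell\}\le\frac{4\lambda^2}{R\Delta_\ell}+\frac{2m}{n}.
$$
Sum over these levels and apply (A.4) to the remaining gaps:
$$
\mathcal L(\varphi)\le C\Big(\delta^{1+\alpha}+\frac{\lambda^2}{R\delta}+\frac{\lambda m}{n}\Big).
$$
Now $\zeta\le\xi\le\theta$, and (3.2) gives $nR^{-(1+\alpha)/(2+\alpha)}\le n^{\theta(i)}$. In both cases, therefore, $n\mathcal L(\varphi)\le C\lambda^4n^{\theta(i)}$.

**Step 3 (Regret).** An epoch has $O(\lambda^3)$ blocks. It makes $O(m+\lambda^5R)=O(\lambda^5n^{\theta(i)})$ measurements, each costing at most one. All other periods follow the previous rule. Summing over epochs proves the claim. ∎

### A.6 Proof of Proposition 4.3

Fix an epoch $n$, and let $\ell^*$ be its number of reliable levels. Let $G_\ell(x)$ be the largest gap at $x$ of an action alive at level $\ell$. It is non-increasing in $\ell$. Both endpoints of an open edge are alive. By Lemma A.1(c), a measurement at level $\ell$ therefore costs at most $G_{\ell-1}(x)$.

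Define
$$
\Gamma_\ell(x)=\max\{g_a(x):a\in\mathcal A,\ g_a(x)\le2K\Delta_\ell\},\qquad \mu_\ell=\mathbb E\Gamma_{\ell-1}\le C\Delta_\ell^{1+\alpha}.
$$

**Step 1 (Selected depths).** We have $j_\ell\le j_\ell^*$ at every level. This is immediate if $j_\ell^*>\lambda$. Otherwise $j_\ell^*$ is a candidate by induction, and its readings differ from those in its sub-bins by at most $3\Delta_\ell/16$. By (A.5), the true index $i$ always belongs to $\mathcal J$.

For reliable $\ell$ and $j_{\ell-1}\le j\le j_\ell^*$, let $W_{\ell,j}$ be the union of the depth-$j_\ell^*$ bins $B'$ such that
$$
|f_e(B')-f_e(B)|>3\Delta_\ell/8
$$
for some edge $e$ open there at level $\ell-1$. Here $B$ is the depth-$j$ bin containing $B'$. These sets are determined before the anchors are drawn.

If an anchor falls in $W_{\ell,j}$, both readings exist and differ by more than $\Delta_\ell/4$, so $j$ is not selected. Hence $W_\ell:=W_{\ell,j_\ell}$ contains no anchor. By (E2) and (A.5),
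$$
P_X(W_\ell)=0\qquad\text{or}\qquad c\Delta_\ell^u\le P_X(W_\ell)\le2\lambda^2/N_\ell. \tag{A.6}
$$

**Step 2 (Gaps of alive actions).** Outside $W_\ell$, each survey reading is within $\Delta_\ell/16+3\Delta_\ell/8+\Delta_\ell/16=\Delta_\ell/2$ of $f_e(x)$.

Suppose $\ell\le\ell^*$ and $x\notin W_1\cup\dots\cup W_\ell$. Every cut at a level $k\le\ell$ then has the correct sign, with $|f_e(x)|>\Delta_k/2$. Consequently,
$$
\mathcal U_\ell(x)\supseteq\{q\in\mathcal S:\|q-p(x)\|_1\le\Delta_\ell/2\}. \tag{A.7}
$$
An edge that remains open was not cut, so $|f_e(x)|\le2\Delta_\ell$. Summing along the path in Lemma A.1(a) gives $G_\ell(x)\le2K\Delta_\ell$, and hence $G_\ell(x)\le\Gamma_\ell(x)$. This also holds for $\ell=0$.

If instead $k\le\ell$ is the first level with $x\in W_k$, then $G_\ell(x)\le G_{k-1}(x)\le\Gamma_{k-1}(x)$. Define
$$
\eta_n=\epsilon_n^{1+\alpha}+\mathbb E\Gamma_{\ell^*}+\sum_{k\le\ell^*}\mathbb E[\Gamma_{k-1}\mathbf 1_{W_k}].
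$$
We have shown that
$$
\mathbb EG_{\ell-1}\le\mu_\ell+\eta_n\ \text{ for all }\ell,\qquad \mathcal L(\varphi)\le\mathbb EG_{\ell^*}\le\eta_n. \tag{A.8}
$$
Since $\Delta_{\ell^*}\le2\epsilon_n$, we also have
$$
\eta_n\le C\epsilon_n^{1+\alpha}+4K\sum_{k\le\ell^*}\Delta_kP_X(W_k). \tag{A.9}
$$

**Step 3 (Estimating the cost of a measurement).** Let $\nu_k$ be $\Delta_k$ times the mass of the bins flagged at level $k$. An open edge satisfies $|f_e|\le G_{k-1}$ pointwise. By (E1), the mean of $G_{k-1}$ on a flagged bin is therefore at least $\Delta_k/2$. Thus, whether or not $k$ is reliable,
$$
\nu_k\le2\mathbb EG_{k-1}\le C\Delta_k^{1+\alpha}+2\eta_n. \tag{A.10}
$$

For a converse, fix $x$ and an action $a$ attaining $\Gamma_{\ell-1}(x)$. Let $k\le\ell^*$ be the first level at which $x\in W_k$ or $a$ is not alive. There are three cases.

- If there is no such level, then $g_a(x)\le\Gamma_{\ell^*}(x)$.
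- If $x\in W_k$, then $g_a(x)\le\Gamma_{k-1}(x)\mathbf 1_{W_k}(x)$.
- Otherwise $x$ is flagged at level $k$, and $g_a(x)\le\Gamma_{k-1}(x)\le4K\Delta_k$. By (A.7) and Lemma A.1(b), $g_a(x)\ge\Delta_k/(2H)$. Since $g_a(x)\le4K\Delta_\ell$, we obtain $\Delta_k\le8KH\Delta_\ell$.

It follows that $\mu_\ell\le\eta_n+4K\sum\nu_k$, where the sum is over the levels defining $\hat\mu_\ell^+$. Apply (E2) to the flagged sets, noting that $\lambda^2/n\le\eta_n$ for $n\ge\lambda^3$. Together with (A.10), this gives
$$
\mu_\ell\le C(\hat\mu_\ell^++\eta_n),\qquad \hat\mu_\ell^+\le C(\Delta_\ell^{1+\alpha}+\lambda\eta_n). \tag{A.11}
$$
For $n<\lambda^3$, both inequalities are trivial because $\eta_n\ge1$.

**Step 4 (A recursion across epochs).** Fix $\kappa>0$ and a sufficiently large constant $A$, and suppose $n\ge\lambda^A$. The input $\hat\mu_\ell$ satisfies (A.11) with $\eta_{n/2}$ in place of $\eta_n$.

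Consider a reliable level with $P_X(W_\ell)>0$, and write $\Delta=\Delta_\ell$. By (A.6), $N_\ell\le C\lambda^2\Delta^{-u}<n$. Let $i'$ attain the minimum in (4.1), and put $\theta'=\theta(i')$ and $\chi=\min(\Delta^{1+\alpha'},\hat\mu_\ell)$. Then (A.6) gives
$$
n^{\theta'}\Delta^{2+u}\le C\lambda^{-3}\chi,\qquad
\Delta P_X(W_\ell)\le\frac{2\lambda^{-3}\chi}{n^{\theta'}\Delta}. \tag{A.12}
$$

The first inequality implies $n^{\theta'}<\Delta^{-(1+u-\alpha')}$, so $1+u-\alpha'>0$. Reliability gives $\Delta\ge n^{-1/(2+u)}$, and therefore
$$
\zeta(i')\le\theta'<\frac{1+u-\alpha'}{2+u}.
$$
Hence $u'<u$ and $\theta'\ge1/(2+u')\ge1/(2+u)$. It follows that
$$
n^{\theta'}\Delta\ge1,\qquad \Delta\le n^{-1/(2+u)^2}\le\lambda^{-A/(2+u)^2}. \tag{A.13}
$$

We claim that at least one of the following holds:

- (a) $\hat\mu_\ell\le C\lambda\eta_{n/2}$;
- (b) $\hat\mu_\ell\le C\Delta^{1+\alpha}$ and $u'\ge\alpha-\kappa$.

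If $u'\ge\alpha-\kappa$, this follows from (A.11). Otherwise consider a non-zero $\nu_k$ from the previous epoch, with $\Delta_k\le8KH\Delta$. At least one bin was flagged, and $i'\in\mathcal J$, so
$$
\nu_k\ge\rho\Delta_k(\Delta_k/\lambda)^{u'}\ge\rho\lambda^{-\alpha}\Delta_k^{1+\alpha-\kappa}.
$$
By (A.13), for $A$ large enough the term $C\Delta_k^{1+\alpha}$ in (A.10) is at most $\nu_k/2$. Thus $\nu_k\le4\eta_{n/2}$. Summing over $k$ and using (E2) gives (a).

In case (a), (A.12) and (A.13) give $\Delta P_X(W_\ell)\le C\lambda^{-2}\eta_{n/2}$.

In case (b), $\chi\le C\Delta^{1+\bar\alpha}$ with $\bar\alpha=\max(\alpha,\alpha')$. The first inequality in (A.12) gives $\Delta\le n^{-\theta'/(1+u-\bar\alpha)}$. The second then gives
$$
\Delta P_X(W_\ell)\le C\lambda^{-3}n^{-\theta'(1+u)/(1+u-\bar\alpha)}\le C\lambda^{-3}n^{\theta_\kappa(i)-1}.
$$

Sum over at most $\lambda$ levels in (A.9). For large $T$,
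$$
n\eta_n\le C\lambda^3T^{\theta_\kappa(i)}+\tfrac12\cdot\tfrac n2\,\eta_{n/2}.
$$
For $n<\lambda^A$, the definition of $\eta_n$ gives $n\eta_n\le C\lambda^{A+3}\le T^{\theta_\kappa(i)}$. By induction, every epoch satisfies
$$
n\eta_n\le C\lambda^3T^{\theta_\kappa(i)}. \tag{A.14}
$$

**Step 5 (Regret).** The first epoch costs $O(\lambda^2)$. In a later epoch, following the previous rule costs at most $n\eta_{n/2}$ per block, by (A.8).

For a probing block, condition on the history before the anchors are drawn. A bin $B$ contains an anchor with probability at most $\min\{1,N_\ell P_X(B)\}$. If it does, its expected number of measurements is at most $\min\{m_\ell,nP_X(B)\}$. Their covariates have law $P_X(\cdot\mid B)$. The conditional expected measurement cost is therefore at most
$$
\min\{n,m_\ell N_\ell\}\,\mathbb EG_{\ell-1}.
$$
In a survey block, every bin has mass at least $c\Delta_\ell^u$. Conditioning on the start of the block gives the corresponding bound $\min\{n,Cm_\ell\Delta_\ell^{-u}\}\,\mathbb EG_{\ell-1}$. By (A.8), either cost is at most
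$$
n\eta_n+\min\{n,Cm_\ell\Delta_\ell^{-u}\}\mu_\ell+\min\{n,m_\ell(N_\ell-1)\}\mu_\ell .
$$

The middle term is at most $C\lambda^2n^{\zeta(i)}$, as one sees by separating the cases $\Delta_\ell\le n^{-1/(2+u)}$ and $\Delta_\ell>n^{-1/(2+u)}$. For the last term, (A.11) gives
$$
\mu_\ell\le C\min(\Delta_\ell^{1+\alpha},\hat\mu_\ell)+C\eta_{n/2}.
$$
Since $i\in\mathcal J$, (4.1) bounds that term by $C\lambda^7n^{\theta(i)}+Cn\eta_{n/2}$.

By (A.14), each block's conditional expected regret is thus at most $C\lambda^7T^{\theta_\kappa(i)}$ on the desirable event. There are $O(\lambda^3)$ blocks in total. ∎

### A.7 Proof of Theorem 3.1

Necessity follows from Proposition 3.4. Sufficiency is immediate for hopeless games, and follows from Propositions 4.1 and 4.2 for self-certifying and hard games.

For bandit-like games, compactness of $\mathcal I$, continuity of $\theta$, and (3.1) imply $\theta_\kappa(i)\downarrow\theta(i)$ as $\kappa\downarrow0$. Algorithm 3 does not depend on $\kappa$, so Proposition 4.3 gives regret $T^{\theta(i)+o(1)}$.

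Now consider the full-support model with $\alpha\beta\le1$. The upper bounds still apply, and Part 1 of Proposition 3.4 uses uniform covariates. If $d=1$, so do Parts 2 and 3, because $\bar\alpha\le u'$ means $\bar\alpha\beta'\le1$.

If $d\ge2$, then $u\ge2\alpha$, so $\zeta\ge1/2$ and $\xi\ge2/3$. The coefficients of $\theta(i')$ in (3.1) and (3.2) are at least $1$ and $1/2$, respectively. Those conditions therefore follow from the minimax lower bounds. ∎

### A.8 Proofs of Corollaries 3.2 and 3.3

**Step 1 (Bandit-like games).** Set $\theta=\zeta$. If $u=u'$, the left side of (3.1) is at least $\frac1{2+u}+\frac{1+u}{2+u}=1$.

For $i'=(\alpha,\alpha)$ and $i=(\alpha+t,\alpha)$ with $t>0$, condition (3.1) becomes
$$
(1+\alpha+t)(2+\alpha+t)\ge(1+\alpha)(2+\alpha)(1+t).
$$
This is equivalent to $t\ge\alpha^2+\alpha-1$. It fails for $\alpha\ge1$ and $0<t<1$.

**Step 2 (Hard games).** For $\theta=\xi$, condition (3.2) is equivalent to
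$$
(2+u')(1+u)\ge(2+\alpha)(1+\alpha').
$$
This holds if $u=u'$ or $\alpha=\alpha'$, since then $\alpha\le u'$ and $\alpha'\le u$. It fails if $\alpha=u<u'=\alpha'$. Steps 1 and 2, with Theorem 3.1, prove Corollary 3.2.

**Step 3 (Full support).** Proposition 4.1 covers self-certifying games in every dimension. If $d=1$, the index set of Corollary 3.3 contains failing pairs from both Steps 1 and 2.

If $d\ge2$, take $\theta=\xi\ge2/3$ in Proposition 4.2 and $\theta=\zeta\ge1/2$ in Proposition 4.3. In the latter case $\theta_\kappa=\zeta$ for every $\kappa$. Both regret bounds are within a factor $O((\log T)^{10})$ of the lower bounds in Proposition 3.4. ∎
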